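# A sharp centring threshold for a residual-damping infeasible-interior-point method with short steps on monotone LCPs over symmetric cones

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The predictor-corrector method of Sayadi Shahraki, Mansouri and Zangiabadi for the Cartesian $P_*(\kappa)$ linear complementarity problem over symmetric cones damps the reduction of the residual by a trace test, but does not damp the reduction of the duality gap. We ask whether the residual nevertheless keeps pace with the gap. For monotone problems ($\kappa=0$), short steps and a centred starting point that dominates a solution, the answer changes when the centring parameter $\tau$ crosses the root $\tau_*\approx0.075$ of $(1-\tau)^4=\frac{48}{5}\tau(1+\beta\tau)$, where $\beta$ is the neighbourhood parameter. Above $\tau_*$ the residual keeps pace, and the Nesterov–Todd version needs only $O(\sqrt r\log\varepsilon^{-1})$ iterations, where $r$ is the rank. Below $\tau_*$ the method can fail to terminate, even if the starting point exceeds a solution by any prescribed factor. With longest steps and a large handicap $\kappa$, it can fail for every permitted $\tau$ and $\beta$. In particular, its published complexity bound is false as stated.

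**KEYWORDS** Infeasible-interior-point method; wide neighbourhood; linear complementarity problem; symmetric cone; $P_*(\kappa)$-property; non-convergence

## 1. Introduction

Infeasible-interior-point methods (infeasible-IPMs) must drive two quantities to zero: the duality gap $\mu_k$ and the relative residual $\varphi_k$. Since Kojima et al. [1] and Zhang [2], their analysis has relied on an inequality

$$\varphi_k\le C\,\mu_k/\mu_0,\tag{1}$$

which is built into the algorithm. From a starting point that dominates a solution, this leads to $O(n\log\varepsilon^{-1})$ iterations for linear programming (LP) [3,4] and to polynomial bounds over symmetric cones [5]. Recent bounds for $P_*(\kappa)$ linear complementarity problems (LCPs) are still linear in the dimension [6]. Square-root bounds are available through a self-dual embedding [7] or an artificial variable [8], and Yang [9] reports one for an arc-search method for LP.

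Sayadi Shahraki et al. [10] proposed a method that does not impose (1). It treats the symmetric cone LCP (SCLCP) with the Cartesian $P_*(\kappa)$-property of Luo and Xiu [11], in the wide neighbourhood of Ai and Zhang [12]. Following Yang et al. [13], it multiplies the residual in the Newton system by the largest $\delta\le1$ for which the direction passes a trace test. The bound claimed in [10, Theorem 4.15] is $O(\sqrt{\operatorname{cond}(G)}(1+\kappa)^2r\log\varepsilon^{-1})$. It depends on [10, Lemma 4.5], which is stated without proof, and the usual proof of such an estimate needs (1).

We therefore ask whether the trace test produces (1) by itself. Let $\tau_*$ be the unique root in $(0,1/4)$ of

$$(1-\tau)^4=\tfrac{48}{5}(1+2\kappa)(1+\beta\tau)\,\tau .\tag{2}$$

For $\kappa=0$ and $0<\beta\le1/2$ it lies between $0.073$ and $0.076$. We prove three results.

- **Above the threshold.** For monotone problems with $\tau>\tau_*$, sufficiently short steps and a centred dominating start, (1) holds with $C=3$. This gives $O(\sqrt{\operatorname{cond}(G)\,r}\log\varepsilon^{-1})$ iterations, a factor $\sqrt r$ below the bound claimed in [10]. For $\tau>1/8$, safeguarded long steps and uncentred starts are also allowed (Theorem 4.4 and Corollary 4.5).
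- **Below the threshold.** For every $\tau<\tau_*$ there are monotone problems on which $\varphi_k$ stays bounded away from zero for every choice of steps of length at most $1/\sqrt r$. The start is $(e,e)$ and dominates a solution by any prescribed factor (Theorem 4.8).
- **Longest steps.** For every permitted $\tau$ and $\beta$ there is a Cartesian $P_*(\kappa)$ problem, with large $\kappa$, on which the longest steps fail in the same way from a dominating start (Theorem 4.10).

The closest earlier failures that we know concern affine scaling in semidefinite programming [14], line-search IPMs for nonconvex problems [15] and Mehrotra-type correctors [16]. None involves a trace test. The two-parameter family of centres behind Theorem 4.8 was studied by Mizuno et al. [17]. Our statements concern the algorithm of [10], and we make no claim about that of [13].

Section 2 collects the tools and Section 3 states the algorithm. Section 4 proves the three results, and Section 5 lists what remains open.

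## 2. Preliminaries

### 2.1. Euclidean Jordan algebras and symmetric cones

We follow [10,18]. Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=\mathbf{Tr}(x\circ s)$. We write $L(x)$ for multiplication by $x$, $Q(x)$ for the quadratic representation, $x^+$ for the projection onto $\mathcal K$, and $x^-=x-x^+$. The relation $x\preceq y$ means $y-x\in\mathcal K$.

The first lemma is known (see [19,20]). We include a short proof.

**Lemma 2.1:** *For $x\in\operatorname{int}\mathcal K$, $s\in\mathcal J$ and $t\in\mathbb R$,*

$$\|Q(x^{1/2})s-te\|\le\|x\circ s-te\|,\qquad \|(te-Q(x^{1/2})s)^+\|\le\|(te-x\circ s)^+\|.$$

***Proof*:** Consider $Q(x^{1/2})L(x)^{-1}=\int_0^\infty Q(x^{1/2}\circ\exp(-ux/2))\,du$. This map preserves $\mathcal K$, fixes $e$ and sends $x\circ s$ to $Q(x^{1/2})s$. On the Peirce spaces of $x$ it acts by the factors $2\sqrt{\lambda_i\lambda_j}/(\lambda_i+\lambda_j)\le1$. Hence it increases neither norms nor distances to $\mathcal K$. □

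Call a pair $(Y,Z)$ of real symmetric $2\times2$ matrices *turning* if $\det Y<0$ and $YZ\ne ZY$. This is an open condition. Throughout, $F=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

**Lemma 2.2:** *For every compact set of turning pairs there is a constant $C$ with the following property. If $(Y,Z)$ is in the set, $X,S$ are positive definite, $S-X=Y$, and symmetric matrices satisfy $\Delta S-\Delta X=-tZ+Z'$, then*

$$|t|\le C\sqrt{\langle X,S\rangle}\left(\|Q(X^{-1/2})\Delta X\|+\|Q(S^{-1/2})\Delta S\|\right)+C\|Z'\|.$$

***Proof*:** Use an orthonormal basis in which $Y=\operatorname{diag}(\lambda_1,-\lambda_2)$ with $\lambda_1,\lambda_2>0$. By compactness, $|Z_{12}|$ is bounded away from zero, and $\lambda_1/\lambda_2$ and its inverse are bounded.

Since $X_{12}=S_{12}$, we have $X_{11}S_{11}+X_{22}S_{22}\le\langle X,S\rangle$. Also $S_{11}=X_{11}+\lambda_1$ and $X_{22}=S_{22}+\lambda_2$. Therefore

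$$X_{11}X_{22}\le\tfrac12(X_{11}^2+S_{22}^2)+\lambda_2X_{11}\le(1+\lambda_2/\lambda_1)\langle X,S\rangle,$$

and a similar bound holds for $S_{11}S_{22}$. Take the $(1,2)$ entry of the equation for $\Delta S-\Delta X$, and use $|\Delta X_{12}|\le\sqrt{X_{11}X_{22}}\,\|Q(X^{-1/2})\Delta X\|$ and its analogue for $S$. □

### 2.2. The Cartesian $P_*(\kappa)$-SCLCP

Let $\mathcal J$ be a product of Euclidean Jordan algebras, called blocks. Given a linear map $\mathcal A$ and $q\in\mathcal J$, the problem is to find $z=(x,s)$ with

$$x\in\mathcal K,\qquad s=\mathcal Ax+q\in\mathcal K,\qquad\langle x,s\rangle=0 .$$

The map $\mathcal A$ has the Cartesian $P_*(\kappa)$-property if, for every $u$, the block products $\pi_\nu=\langle u^{(\nu)},(\mathcal Au)^{(\nu)}\rangle$ satisfy

$$(1+4\kappa)\sum_{\pi_\nu>0}\pi_\nu+\sum_{\pi_\nu<0}\pi_\nu\ge0 .$$

The least such $\kappa\ge0$ is the handicap. Handicap zero means that $\mathcal A$ is monotone.

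For interior $z$ put $\mu=\langle x,s\rangle/r$ and $\rho=s-\mathcal Ax-q$. The point is *centred* if $x\circ s=\mu e$. It *dominates* a solution $z^*$ if $x^*\preceq x$ and $s^*\preceq s$.

Choose $u\in\operatorname{int}\mathcal K$ so that $\tilde x=Q(u)x$ and $\tilde s=Q(u^{-1})s$ operator commute, and scale directions in the same way. Put

$$w=\tilde x\circ\tilde s,\qquad G=L(\tilde s)^{-1}L(\tilde x),\qquad\|\Delta z\|_G^2=\|G^{-1/2}\Delta\tilde x\|^2+\|G^{1/2}\Delta\tilde s\|^2 .$$

The element $w$ has the same eigenvalues $w_i$ as $Q(x^{1/2})s$ [19].

**Lemma 2.3 (Lemma 4.3 in [10]):** *If $\mathcal A$ has the Cartesian $P_*(\kappa)$-property, $\Delta s=\mathcal A\Delta x$ and $\tilde s\circ\Delta\tilde x+\tilde x\circ\Delta\tilde s=h$, then*

$$\|\Delta z\|_G^2\le(1+2\kappa)\|(L(\tilde x)L(\tilde s))^{-1/2}h\|^2 .$$

In particular, the Newton systems below have unique solutions.

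## 3. Algorithm

Fix $0<\tau\le1/4$, $0<\beta\le1/2$ and a number $\kappa$ no smaller than the handicap. Put

$$\gamma=1-\tau,\qquad c=\tfrac35(1+2\kappa)(1+\beta\tau).$$

Then $\tau>\tau_*$ is equivalent to $\gamma^4<16c\tau$. The iterates lie in

$$\mathcal N(\tau,\beta)=\{z\in\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K:\ \|(\tau\mu e-w)^+\|\le\beta\tau\mu\},$$

where $w_i\ge(1-\beta)\tau\mu$. Let $R=(\tau\mu e-w)^-+\sqrt r\,(\tau\mu e-w)^+$.

**Algorithm 1** ([10]). Start from $z^0\in\mathcal N(\tau,\beta)$ with $\varphi_0=1$. While $\max\{\mu_k/\mu_0,\varphi_k\}>\varepsilon$, do the following.

1. Choose a scaling. For $\delta\in[0,1]$ define the predictor $\Delta z$ by
$$\mathcal A\Delta x-\Delta s=\delta\rho,\qquad\tilde s\circ\Delta\tilde x+\tilde x\circ\Delta\tilde s=R .$$
2. Take the largest $\delta$ that passes the trace test
$$p(\delta):=\langle\Delta x,\Delta s\rangle/(r\mu)\ge-c.\tag{3}$$
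3. Compute the corrector from $\mathcal A\Delta x^c=\Delta s^c$ and $\tilde s\circ\Delta\tilde x^c+\tilde x\circ\Delta\tilde s^c=-\Delta\tilde x\circ\Delta\tilde s$.
4. Move to $z(\alpha)=z+\alpha\Delta z+\alpha^2\Delta z^c$ for an admissible $\alpha=\alpha_k$, and set $\varphi_{k+1}=(1-\alpha_k\delta_k)\varphi_k$.

A step $\alpha\in(0,1]$ is *admissible* if, on $[0,\alpha]$, the arc stays in $\mathcal N(\tau,\beta)$ and its gap $\mu(\cdot)$ is nonincreasing. The analysis in [10] covers all admissible steps above an explicit value $\hat\alpha_0<1/\sqrt r$, which is a constant multiple of $(\operatorname{cond}(G)r)^{-1/2}$. The *longest step* is the supremum of the admissible steps. If the gap vanishes there, the run ends.

The residuals satisfy $\rho^k=\varphi_k\rho^0$. Moreover,

$$\tilde x(\alpha)\circ\tilde s(\alpha)=w+\alpha R+\mathcal E(\alpha),\qquad\mu(\alpha)=(1-\alpha g+E(\alpha))\mu,\tag{4}$$

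where

$$\mathcal E(\alpha)=\alpha^3(\Delta\tilde x\circ\Delta\tilde s^c+\Delta\tilde s\circ\Delta\tilde x^c)+\alpha^4\Delta\tilde x^c\circ\Delta\tilde s^c,\qquad E=\frac{\mathbf{Tr}\,\mathcal E}{r\mu},\qquad g=-\frac{\mathbf{Tr}R}{r\mu}.$$

Since $\mathbf{Tr}(\tau\mu e-w)^+\le\sqrt r\beta\tau\mu$, we have $5/8\le g\le\gamma$.

Let $\chi$ bound $\operatorname{cond}(G)$ along the run. One may take $\chi=1$ for the Nesterov–Todd (NT) direction, and $\chi=r/((1-\beta)\tau)$ for the $xs$ and $sx$ directions [10, Lemma 4.2].

## 4. Complexity analysis

Until the end of Section 4.1, constants depend only on $\tau,\beta,\kappa$. Those of the next lemma are uniform for bounded $\kappa$. The lemma essentially collects the estimates of [10] that do not depend on its Lemma 4.5.

**Lemma 4.1:** *Let $z\in\mathcal N(\tau,\beta)$.*

*(a) For every $\delta$, $p(\delta)\le\|w^{-1/2}\circ R\|^2/(4r\mu)\le1/4$. The chosen $\delta$ is positive, and $p=-c$ if $\delta<1$.*

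*(b) $\|Q(x^{-1/2})\Delta x\|^2+\|Q(s^{-1/2})\Delta s\|^2\le Cr$.*

*(c) If $\alpha\le\zeta/\sqrt{\chi r}$ with $\zeta\le1$, then $|E|\le C\zeta\alpha^2$ and $\|\mathcal E\|\le C\zeta^2\alpha\sqrt r\,\mu$.*

*(d) There is a constant $\zeta_0\in(0,1/2]$ such that every positive $\alpha\le\zeta_0/\sqrt{\chi r}$ is admissible and satisfies*

$$1-\alpha+\alpha\tau/2\le\mu(\alpha)/\mu\le1-\alpha/2 .$$

***Proof*:** In each block,

$$G^{-1/2}\Delta\tilde x+G^{1/2}\Delta\tilde s=w^{-1/2}\circ R.\tag{5}$$

This gives the first inequality of (a), also block by block. The eigenvalues $w_i\ge\tau\mu$ contribute at most $\sum(w_i-\tau\mu)^+\le(\gamma+\beta\tau)r\mu$ to $\|w^{-1/2}\circ R\|^2$. The others contribute at most $r\beta^2\tau\mu/(1-\beta)\le\beta\tau r\mu$. The total is at most $r\mu$. By Lemma 2.3, $p(0)\ge-\kappa>-c$, and the rest of (a) follows by continuity.

By (3) and (5), $\|\Delta z\|_G^2\le(1+2c)r\mu$. On the $(i,j)$ Peirce space, $G^{-1}$ acts by

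$$\frac{\tilde s_i+\tilde s_j}{\tilde x_i+\tilde x_j}\ge\frac{(1-\beta)\tau\mu}{\tilde x_i\tilde x_j}.$$

Thus $G^{-1}\succeq(1-\beta)\tau\mu\,Q(\tilde x^{-1})$, and likewise $G\succeq(1-\beta)\tau\mu\,Q(\tilde s^{-1})$. The norms in (b) are invariant under the scaling, so (b) follows.

We have $\|u\circ v\|\le\sqrt\chi\,\|G^{-1/2}u\|\|G^{1/2}v\|$ by [19, Lemma 33], and the eigenvalues of $L(\tilde x)L(\tilde s)$ are at least $(1-\beta)\tau\mu$. Lemma 2.3 therefore gives $\|\Delta z^c\|_G^2\le C\chi r^2\mu$. Substituting into $\mathcal E$ proves (c).

Admissibility in (d) is [10, Lemmas 4.12 and 4.14]. The two inequalities follow from (4) and (c) after decreasing $\zeta_0$. □

Put $\Pi=\|(\tau\mu e-w)^+\|/\mu$ and $\Theta=\|w-\mu e\|/\mu$.

**Lemma 4.2:** *If $z^0$ is centred and all steps are at most $\zeta/\sqrt{\chi r}$ with $\zeta\le\zeta_0$, then $\Pi_k\le C\zeta^2$ and $\Theta_k\le C\zeta^2\sqrt r$ for all $k$.*

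***Proof*:** We have $w+\alpha R\in\mathcal K$, $\mu_{k+1}\le\mu_k$ and

$$(\tau\mu_ke-w-\alpha R)^+=(1-\alpha\sqrt r)(\tau\mu_ke-w)^+ .$$

Hence $\|(\tau\mu_{k+1}e-w-\alpha R)^+\|\le(1-\alpha\sqrt r)\Pi_k\mu_{k+1}$. Lemmas 2.1 and 4.1 give

$$\Pi_{k+1}\le(1-\alpha\sqrt r)\Pi_k+C\zeta^2\alpha\sqrt r,$$

which proves the first bound by induction.

Next write $R=\tau\mu e-w+(\sqrt r-1)(\tau\mu e-w)^+$ and take traceless parts in (4). Lemma 2.1 yields

$$\Theta_{k+1}\mu_{k+1}\le(1-\alpha)\Theta_k\mu_k+\alpha\sqrt r\,\Pi_k\mu_k+\|\mathcal E\|.$$

By Lemma 4.1, $\Theta_{k+1}\le(1-\alpha\tau/2)\Theta_k+C\zeta^2\alpha\sqrt r$. Induction completes the proof. □

Now let $\mathcal A$ be monotone and let $z^*$ be a solution. Put $(\bar x,\bar s)=z^0-z^*$ and

$$\sigma=\frac{\langle x^0,s^*\rangle+\langle x^*,s^0\rangle}{\langle x^0,s^0\rangle},\qquad m=\frac{\langle x,s\rangle}{\varphi},$$

$$U=\langle\bar s,x-x^*\rangle+\langle\bar x,s-s^*\rangle-\varphi\langle\bar x,\bar s\rangle .$$

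If $z^0$ dominates $z^*$, then $\sigma\le2$. The bound $U\le m$ below is the classical estimate of infeasible-IPMs (cf. [2,3]). We combine it with a lower bound on the increments of $U$.

**Lemma 4.3:** *Suppose that all steps are less than $1$. Then $U_0=(1-\sigma)m_0$ and $U_k\le m_k$. For $\lambda\ge0$, the sequence $\Lambda_k=m_k+\lambda U_k$ satisfies*

$$\frac{\Lambda_{k+1}-\Lambda_k}{\alpha m_k}\ge\frac{\delta-\gamma+E/\alpha}{1-\alpha\delta}-\lambda\,\frac{p+E/\alpha^2}{\delta}.\tag{6}$$

***Proof*:** The value of $U_0$ follows from $\langle x^*,s^*\rangle=0$. The vector $z^k-z^*-\varphi_k(\bar x,\bar s)$ lies in the graph of $\mathcal A$. Monotonicity gives

$$0\le\langle x^k,s^k\rangle-\langle x^k,s^*\rangle-\langle x^*,s^k\rangle-\varphi_kU_k,$$

so $U_k\le m_k$.

The difference of two consecutive such vectors also lies in the graph. Applying monotonicity to it gives

$$0\le\langle x^{k+1}-x^k,s^{k+1}-s^k\rangle+\alpha\delta\varphi_k(U_{k+1}-U_k).$$

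The first term equals $r\mu_k(\alpha^2p+E)$. Finally, $m_{k+1}/m_k=(1-\alpha g+E)/(1-\alpha\delta)$ and $g\le\gamma$. Together these give (6). □

### 4.1. Polynomial complexity above the threshold

**Theorem 4.4:** *Let $\mathcal A$ be monotone and $\sigma<3$. Assume one of the following.*

*(a) $\tau>\tau_*$, the point $z^0$ is centred, and all steps are at most $\zeta/\sqrt{\chi r}$, where $\zeta=\zeta(\tau,\beta,\kappa)>0$ is sufficiently small.*

*(b) $\tau>1/8$, $z^0\in\mathcal N(\tau,\beta)$, and all steps are admissible and satisfy $\alpha\le1/3$ and $E(\alpha)\le(2\tau-\frac14)\alpha^2$.*

*Then, for all $k$,*

$$\varphi_k\le\frac{3}{3-\sigma}\cdot\frac{\mu_k}{\mu_0}.$$

***Proof*:** It suffices to find $\lambda\in(0,1/2]$ for which the right side of (6) is always nonnegative. Indeed, then

$$(1+\lambda)m_k\ge\Lambda_k\ge\Lambda_0=(1+\lambda-\lambda\sigma)m_0,$$

so $m_k\ge(1-\sigma/3)m_0$.

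(a) Since $\gamma^4<16c\tau$ and $c\ge3/5$, we can choose

$$\frac{\gamma^2}{4c}<\lambda<\min\left\{\frac{4\tau}{\gamma^2},\frac12\right\}.$$

By Lemma 4.2, $\|R+\gamma w\|\le C\zeta^2\sqrt r\mu$. Lemma 4.1(a) then gives $p\le\gamma^2/4+C\zeta^2$.

If $\delta=1$, the right side of (6) is at least $\tau-\lambda\gamma^2/4-C\zeta$. If $\delta<1$, then $p=-c$ and it is at least

$$\delta+\frac{\lambda(c-C\zeta)}{\delta}-\gamma-C\zeta\ \ge\ 2\sqrt{\lambda(c-C\zeta)}-\gamma-C\zeta .$$

Both bounds are positive for small $\zeta$.

(b) Take $\lambda=1/2$ and put $\eta=2\tau-1/4$. Because $\alpha\delta\le1/3$, the right side of (6) is nonincreasing in $E$. We may therefore set $E=\eta\alpha^2$. If $\delta=1$, the right side is at least $\tau-(1/4+\eta)/2=0$.

If $\delta<1$, put $K=(3/5-\eta)/2=17/40-\tau$. After multiplication by $\delta(1-\alpha\delta)$, the right side is at least

$$\delta^2-(\gamma+\alpha(K-\eta))\delta+K\ \ge\ \delta^2-(5/4-2\tau)\delta+K .$$

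This is positive, since $(5/4-2\tau)^2\le25/16-4\tau<4K$. □

**Corollary 4.5:** *In either case of Theorem 4.4, suppose that $z^0$ dominates a solution and that each step is the largest one allowed there. For $\varepsilon\le1/2$, Algorithm 1 stops within $O(\sqrt{\chi r}\log\varepsilon^{-1})$ iterations. This is $O(\sqrt r\log\varepsilon^{-1})$ for the NT direction and $O(r\log\varepsilon^{-1})$ for the $xs$ and $sx$ directions.*

***Proof*:** By Lemma 4.1(c,d), the step $\zeta'/\sqrt{\chi r}$ is allowed for some constant $\zeta'\in(0,\zeta_0]$. Hence $\mu_{k+1}\le(1-\zeta'/(2\sqrt{\chi r}))\mu_k$. Theorem 4.4 gives $\varphi_k\le3\mu_k/\mu_0$. □

### 4.2. Non-termination below the threshold

At the threshold, the proof of Theorem 4.4(a) has two tight cases: $\delta=1$ with $p=\gamma^2/4$, and $\delta=\gamma/2$ with $p=-c$. We construct a linear program modelled on an alternation between them, which makes $\mu/\varphi$ very small. A turning matrix block then stops the residual.

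Write $t=\log(1/\varphi)$. A dot denotes $d/dt$ and a prime denotes $d/d\varphi$.

**Lemma 4.6:** *Let $\tau<\tau_*$. There are $h\in(0,1]$, $\vartheta\in(\tau/(1+\tau),1)$, $\eta_0>0$ and a smooth $h$-periodic function $\xi:\mathbb R\to(0,1)$ such that $\xi+\dot\xi-\xi^2>0$ everywhere and*

$$\gamma\delta\xi-\delta^2(\xi+\dot\xi)\le-c-\eta_0\tag{7}$$

*for all $\delta\in[\gamma/2,1]$ and all $t\in\mathcal S:=\bigcup_{j\in\mathbb Z}[jh,(j+\vartheta)h]$.*

***Proof*:** Since $\gamma^4>16c\tau$, we can choose

$$v_1<\frac\gamma2\left(1-\frac\gamma2\right),\qquad v_2>\frac{4c}{\gamma^2}+\frac\gamma2,\qquad v_1>\tau v_2 .$$

Choose $\vartheta$ strictly between $\tau/(1+\tau)$ and $v_1/(v_1+v_2)$. Then $\vartheta v_2<(1-\vartheta)v_1$. So there is a smooth $1$-periodic $\psi$ whose derivative equals $v_2$ on $[0,\vartheta]$ and is at least $-v_1$ everywhere.

Put $\xi(t)=\gamma/2+h\psi(t/h)$. The choice of $v_1$ gives $\xi+\dot\xi-\xi^2>0$ for small $h$. As $h\to0$, the left side of (7) tends uniformly to $\gamma^2\delta/2-\delta^2(\gamma/2+v_2)$. This function decreases for $\delta\ge\gamma/2$, and its value at $\gamma/2$ is $\gamma^3/8-\gamma^2v_2/4<-c$. □

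Define $f(\varphi)=3\exp(-\int_0^t\xi)$. Then $f(1)=3$, $f(\varphi)\to0$ as $\varphi\to0$, and

$$\varphi f'/f=\xi,\qquad-\varphi^2f''/f=\xi+\dot\xi-\xi^2>0 .$$

The tangent lines $\ell_\theta(\varphi)=f(\theta)+f'(\theta)(\varphi-\theta)$ therefore lie above $f$ and satisfy $0<\ell_\theta(0)<f(\theta)$.

Let $0<\eta<1$ and $0<a\le1/2$. Choose $t_0$ with $f(2e^{-t_0})\le a/2$, let $T>t_0$, and put

$$I=[e^{-T},e^{-t_0}],\qquad J=[e^{-T}/2,\,2e^{-t_0}].$$

For a measure $\nu$ on $J$, consider the following equation in $y$, with all denominators required to be positive:

$$\int\frac{d\nu(\theta)}{s_\theta}=\Phi:=\frac1y-\frac{\eta}{a+\varphi-y},\qquad s_\theta=\ell_\theta(\varphi)-y .\tag{8}$$

For finitely supported $\nu$, it has a unique solution $y(\varphi)$, which is a weighted analytic centre.

**Lemma 4.7:** *There is a sequence of finitely supported measures $\nu$, with rational masses and total mass tending to zero, along which $y\to f$, $y'\to f'$ and*

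$$\int(\varphi s_\theta'/s_\theta)^2\,d\nu\ge(1-\eta)(\xi+\dot\xi-\xi^2)-o(1),$$

*all uniformly on $I$.*

***Proof*:** First take $d\nu=\Omega\,d\theta$ and let $\Omega\to0$. Put $d=f(\varphi)-y$, $f_2=-f''(\varphi)$ and $b_\theta=f'(\theta)-f'(\varphi)$. Uniformly on $I\times J$,

$$s_\theta=d+\tfrac12f_2(\theta-\varphi)^2+O(|\theta-\varphi|^3),\qquad b_\theta=-f_2(\theta-\varphi)+O(|\theta-\varphi|^2),$$

and $s_\theta-d$ is at least a positive multiple of $(\theta-\varphi)^2$.

The left side of (8) increases to infinity as $y\uparrow f$, while $\Phi$ decreases from $+\infty$. So there is a unique root in $(0,f)$. Since $f\le a/2$ on $I$, we have $\Phi\ge(1-\eta)/f$. Then $\Phi\le\Omega|J|/d$ shows that $d\to0$ uniformly.

Let $\operatorname{av}$ denote the mean for the probability measure on $J$ proportional to $d\theta/s_\theta$. Substitute $\theta=\varphi+u\sqrt{2d/f_2}$. The limiting density is $1/(\pi(1+u^2))$, and dominated convergence gives, uniformly on $I$,

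$$\operatorname{av}(d/s_\theta)\to\tfrac12,\qquad\operatorname{av}(\sqrt d\,b_\theta/s_\theta)\to0,\qquad\operatorname{av}(b_\theta^2/s_\theta)\to f_2 .$$

Since $s_\theta'=b_\theta+d'$, differentiating (8) gives $\operatorname{av}((b_\theta+d')/s_\theta)=O(1+|d'|)$. Multiplying by $\sqrt d$ shows that $d'=o(\sqrt d)$. Hence $y'\to f'$ and

$$\int(s_\theta'/s_\theta)^2d\nu=\Phi\operatorname{av}\big((b_\theta+d')^2/s_\theta\big)=\Phi f_2+o(1).$$

This proves the assertions for $\Omega\,d\theta$.

For fixed $\Omega$ the slacks are bounded away from zero on $I\times J$. Replacing $\nu$ by a sufficiently fine Riemann sum with rational masses therefore changes $y$, $y'$ and the last integral by arbitrarily little, uniformly on $I$. □

**Theorem 4.8:** *Let $\tau<\tau_*$ and $M\ge1$. There is a strictly feasible monotone SCLCP, over a product of half-lines and $2\times2$ semidefinite cones, that has a solution with $x^*,s^*\preceq e/M$ and the following property. For some $\varepsilon_0>0$, Algorithm 1 started at $(e,e)$, with the NT, $xs$ or $sx$ direction and any steps $\alpha_k\in(0,1/\sqrt r]$, has $\varphi_k\ge\varepsilon_0$ for all $k$. All these steps are admissible.*

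***Proof*:** We construct a centred start with $\mu_0=1$, $x^*\preceq x^0/M$ and $s^*\preceq s^0/M$. Applying $Q((x^0)^{-1/2})$ to $x$ and its inverse to $s$ then moves the start to $(e,e)$. This transformation preserves monotonicity and the three directions.

Fix a rational $\eta\in(0,1)$ with

$$\eta\,\big(2+3c+\max(\xi+\dot\xi)\big)<\eta_0 .\tag{9}$$

Put $a=\eta/(2M)$ and choose $t_0$ as above. We then choose, in this order, a large $T$, a measure $\nu$ far along the sequence of Lemma 4.7, and a small step bound $\alpha_*$. Let $N$ be a common denominator of $\eta$ and the masses of $\nu$.

*Step 1: the instance.* The linear part has a scalar variable $y$ and the following slacks $s_i$:

- $N$ copies of $y$;
- $\eta N$ copies of $a+\varphi-y$;
- $\nu(\{\theta\})N$ copies of $\ell_\theta(\varphi)-y$ for each atom $\theta$.

The multipliers satisfy $\sum c_ix_i=0$, where $c_i=\pm1$ is the coefficient of $y$ in $s_i$. The problem itself is the case $\varphi=0$. Exchanging the names $x_i$ and $s_i$ in one row of the first kind puts it in standard form with a skew-symmetric matrix. The exchange does not affect the algorithm, so we keep the present names.

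This part is strictly feasible, and $y=0$, $x=0$ is a solution. Start at $\varphi=1$ with $y=y(1)$ and $x_i=1/s_i$. By (8), the slacks of the second kind are at least $\eta/2=Ma$. Those of the third kind are at least $1$, since $\ell_\theta(1)\ge3$ and $y<2$. All slacks of the solution are at most $a$, and those of the first kind vanish. So the required domination holds.

Add $\eta N$ independent matrix blocks

$$s=\lambda(x+aF),\qquad\lambda=2e^{-T}/a,\qquad s^0=D:=\operatorname{diag}(2,1),\qquad x^0=D^{-1}.$$

They are strictly feasible, with solution $x^*=a(e-F)/2$, $s^*=\lambda a(e+F)/2$. For large $T$ we have $\lambda\le1$, and this solution is dominated as required. The total rank is $r=N(1+3\eta+\nu(J))\le5N$.

In Steps 2–4, all step lengths are at most $\alpha_*$.

*Step 2: the test forces $\delta_k<\gamma/2$ when $t_k\in\mathcal S\cap[t_0,T]$.* Suppose first that all products in the linear part equal $\mu$. Its predictor is obtained by differentiating $s_i(\varphi)$ and $x_i=\mu/s_i(\varphi)$ in the direction $(-\gamma\mu,-\delta\varphi)$ of the $(\mu,\varphi)$ plane. With $\xi_i=\varphi s_i'/s_i$, this gives

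$$\Delta x_i\Delta s_i/\mu=\gamma\delta\xi_i-\delta^2\xi_i^2 .$$

Sum over the rows and divide by $N$. By Lemma 4.7, the three kinds of rows contribute at most

$$\gamma\delta\xi-\delta^2\xi^2+o(1),\qquad\eta/4,\qquad-\delta^2(1-\eta)(\xi+\dot\xi-\xi^2)+o(1),$$

uniformly for $\delta\in[\gamma/2,1]$. For the third kind, the linear term is absorbed by the Cauchy–Schwarz inequality and $\nu(J)\to0$.

At a general iterate, the quantities $\Delta x_i\Delta s_i/\mu$ are continuous functions of $\varphi$, $\delta$ and the ratios $x_is_i/\mu$ alone. By Lemma 4.2, $\sup_k\Theta_k\to0$ as $\alpha_*\to0$. The estimates thus hold at the iterates with an arbitrarily small additional error.

We may also assume $\tau\mu<w_i\le2\mu$. By (5), each matrix block then contributes at most $\mu$ to $\langle\Delta x,\Delta s\rangle$. Using (7), we obtain for $\delta\in[\gamma/2,1]$

$$(1+3\eta+o(1))\,p(\delta)\le-c-\eta_0+\eta\big(2+\max(\xi+\dot\xi)\big)+o(1).$$

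By (9), $p(\delta)<-c$ on this whole interval.

*Step 3: the gap outruns the residual.* If $t_k<T$ for all $k$, then $\varphi_k>e^{-T}$ throughout. Otherwise let $K$ be the first index with $t_K\ge T$. As $\alpha_*\to0$,

$$t_{k+1}-t_k=(1+o(1))\alpha_k\delta_k,\qquad\log(\mu_k/\mu_{k+1})=(1+o(1))\gamma\alpha_k .$$

The ratio $\gamma/\delta_k$ is always at least $\gamma$. By Step 2 it exceeds $2$ when $t_k\in\mathcal S\cap[t_0,T]$. Comparison with a Riemann sum gives, for small $\alpha_*$,

$$\log(1/\mu_K)\ge\gamma T+(1+\tau)\vartheta(T-t_0-1)-1 .$$

Consequently

$$\mu_Ke^T\le C_1\exp\big(-[(1+\tau)\vartheta-\tau]T\big),\tag{10}$$

where $C_1$ does not depend on $T$. The bracket is positive by Lemma 4.6.

*Step 4: the residual is trapped.* In a matrix block put $X=x/a$ and $S=s/(\lambda a)$. Then

$$S-X=F+\frac{\varphi}{\lambda a}Z,\qquad\Delta S-\Delta X=-\frac{\delta\varphi}{\lambda a}Z,\qquad Z=D-\lambda D^{-1}-\lambda aF .$$

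For $k\ge K$ we have $\varphi_k/(\lambda a)\le1/2$. The pairs $(F+uD,D)$ with $0\le u\le1/2$ are turning, and $Z\to D$ as $T\to\infty$. So for large $T$, Lemma 2.2 applies with a constant independent of $T$.

There are at least $\eta r/5$ matrix blocks, and their iterates are identical. Each therefore has $\langle x,s\rangle\le5\mu/\eta$ and, by Lemma 4.1(b), squared local norm at most $5C/\eta$. Lemma 2.2 gives $\delta_k\varphi_k\le C_2\sqrt{\lambda\mu_k}$, with $C_2$ independent of $T$.

Since $\mu_{k+1}\le(1-\alpha_k/2)\mu_k$, it follows that

$$\varphi_k-\varphi_{k+1}\le4C_2\sqrt\lambda\,\big(\sqrt{\mu_k}-\sqrt{\mu_{k+1}}\big)\qquad(k\ge K).$$

The total decrease after iteration $K$ is at most $4C_2e^{-T}\sqrt{2\mu_Ke^T/a}$. By (10), this is at most $e^{-T}/4$ for large $T$. As $\varphi_K\ge e^{-T}/2$, every $\varphi_k$ is at least $\varepsilon_0=e^{-T}/4$.

*Step 5: replication.* Take the direct sum of at least $\alpha_*^{-2}$ copies of this instance. For the new rank, $1/\sqrt r\le\alpha_*$. Along all the arcs above we have $w_i>\tau\mu$, by Lemma 4.2. Thus $R=\tau\mu e-w$ does not involve the rank, and the neighbourhood condition holds in every rank. A run on the direct sum consists of identical admissible runs on the copies, and the theorem follows. □

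### 4.3. Non-termination with longest steps

We now prescribe two iterations that nearly annihilate the gap, and then find an operator that produces them.

Consider one scalar coordinate $(x,s)$, with $w=xs$ and right-hand side $R$. For parameters $a>0$ and $v>-1$, put $\theta=\alpha/a$ and $\eta=1+aR/w$. Define the arc

$$\begin{aligned}x(\alpha)&=x(1-\theta)(1+v\theta),\\ s(\alpha)&=s\left[1+(\eta-v)\theta+(v^2+\eta-\eta v)\theta^2\right].\end{aligned}\tag{11}$$

Its product is

$$x(\alpha)s(\alpha)=w(1-\theta)\pi(\theta),\qquad\pi(\theta)=1+\eta\theta+\eta\theta^2+v(v^2+\eta-\eta v)\theta^3 .\tag{12}$$

This equals $w+\alpha R+O(\alpha^3)$. Hence the coefficients of $\alpha$ and $\alpha^2$ in (11) satisfy the complementarity equations of the predictor and the corrector.

Suppose that such directions are prescribed for two iterations, together with a complementary pair $z^*$. Put

$$\begin{aligned}V_1&=\Delta z^0+z^0-z^*,& V_2&=\Delta z^{c,0},\\ V_3&=\Delta z^1+\varphi_1(z^0-z^*),& V_4&=\Delta z^{c,1}.\end{aligned}\tag{13}$$

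If these vectors lie in the graph of $\mathcal A$ and $q=s^*-\mathcal Ax^*$, then $z^*$ is a solution and the prescribed directions solve the Newton systems with $\delta=1$.

We begin with four coordinates, called the *core*. There $z^0=(e,e)$, $x^*=0$, and

$$v=\left(\tfrac1{32},-\tfrac12,\tfrac14,\tfrac14\right),\qquad s^*=\left(\tfrac{1009}{1024},0,0,0\right),\qquad d=(704,1,3,3).$$

Let $\mathcal Q(z)=\sum d_ix_is_i$.

**Lemma 4.9:** *Let $\Delta z^1,\Delta z^{c,1}$ be given by (11) with $x=s=1$, $R=-1$ and parameters $(a,v_i)$, and put $\varphi_1=1$. If $a<1$ is close enough to $1$, there are $\Delta z^0,\Delta z^{c,0}$ with*

$$\Delta x^0+\Delta s^0=-\gamma e,\qquad\Delta x^{c,0}+\Delta s^{c,0}=-\Delta x^0\circ\Delta s^0,$$

*such that the vectors (13) are linearly independent and $\mathcal Q$ is positive definite on their span.*

***Proof*:** Here $\eta=1-a$. Put $h=e-v+v^2-s^*=(-\frac1{64},\frac74,\frac{13}{16},\frac{13}{16})$. Then

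$$aV_3+a^2V_4=(-\eta e,\ h+O(\eta)),\qquad a^2V_4=(-v,\ v^2+O(\eta)).$$

Direct computation gives

$$\sum d_ih_i=-\tfrac{35}8,\qquad\sum d_ih_iv_i=0,\qquad\sum d_iv_i^3=-\tfrac5{512}.$$

The Gram matrix of $\mathcal Q$ on these two vectors therefore has diagonal entries $\frac{35}8\eta+O(\eta^2)$ and $\frac5{512}+O(\eta)$, and off-diagonal entry $O(\eta)$. It is positive definite for small $\eta>0$.

We use Minty's coordinates [21], $z^\oplus=x+s$ and $z^\ominus=x-s$. In the norm with weights $d$, we have $4\mathcal Q(z)=\|z^\oplus\|_d^2-\|z^\ominus\|_d^2$. Thus $z^\oplus\mapsto z^\ominus$ defines a strict contraction on the plane $\mathcal P$ spanned by

$$V_3^\oplus=e-s^*\qquad\text{and}\qquad a^2V_4^\oplus=v^2-v+O(\eta).$$

Comparing coordinates 2 and 3, and then coordinate 1, shows that $e\notin\mathcal P$. Hence, as $H$ ranges over the strict contractions of $\mathbb R^4$ that extend this map, $He$ covers a nonempty open set.

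On the subspace $\{z:z^\ominus=Hz^\oplus\}$, the form $\mathcal Q$ is positive definite. Let $Z$ be the element of this subspace with $Z^\oplus=e$, and put $\Delta z^0=\Delta z^1+\tau Z$. Then $(\Delta z^0)^\oplus=-\gamma e$ and $V_1=V_3+\tau Z$. Let $V_2$ be the element of the subspace with

$$V_2^\oplus=-\Delta x^0\circ\Delta s^0=\tfrac14\left[\big((\Delta z^1)^\ominus+\tau He\big)^2-\gamma^2e\right].$$

As $H$ varies, this vector covers a set with nonempty interior. Choose it outside the three-dimensional space $\mathcal P+\mathbb Re$. The four vectors are then independent. □

**Theorem 4.10:** *For every $\tau\in(0,1/4]$ and $\beta\in(0,1/2]$ there is a strictly feasible SCLCP, over a product of half-lines and one $2\times2$ semidefinite cone, that has finite handicap $\kappa$, a solution with $\mathbf{Tr}(x^*+s^*)<1$, and the following property. For some $\varepsilon_0>0$, Algorithm 1 run with this $\kappa$ from $(e,e)$, with longest steps and the NT, $xs$ or $sx$ direction, has $\varphi_k\ge\varepsilon_0$ at every iterate.*

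***Proof*:** At $\eta=0$ the core polynomials in (12) are $1+v_i^3\theta^3$. So for all sufficiently small $\eta\ge0$ and all $\theta\in[0,1]$,

$$\tfrac34\le\pi(\theta)\le1+\theta,\qquad\frac d{d\theta}\big[(1-\theta)\pi(\theta)\big]\le-\tfrac34 .\tag{14}$$

Fix $a>1/2$ as in Lemma 4.9, so close to $1$ that (14) holds for $0\le\eta\le2(1-a)$.

Add $N$ further coordinates, called *followers*, so that $r=N+4$. Of these, $N-2$ are scalars with $x^*=s^*=0$. The other two are the diagonal entries of a matrix block with $x^*=(e-F)/512$ and $s^*=(e+F)/512$. Thus $\mathbf{Tr}(x^*+s^*)=1017/1024$.

All followers move along the same scalar arc, except that $x$ and $s$ are exchanged in the second diagonal entry. The off-diagonal entries stay zero during the two prescribed iterations, so the three scalings give the same equations. Below, $b>0$ is small, $N$ is large, and $a'\in[1/2,a]$ is chosen last.

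*Step 1: the first iteration.* The core uses $\Delta z^0,\Delta z^{c,0}$ from Lemma 4.9. The followers use (11) with parameters $(b,0)$.

On $[0,b]$ the core products are $1-\gamma\alpha+O(\alpha^3)$, so they decrease and exceed $2/3$. The follower product $1-\gamma\alpha-(1-\gamma b)(\alpha/b)^3$ decreases to zero. The longest step is therefore some $\alpha_0<b$ that ends on the boundary of $\mathcal N(\tau,\beta)$. The follower product there is

$$w_F=\tau\mu_1(1-\beta/\sqrt N).$$

Let $W\le4$ be the sum of the core products at this point. Then $Nw_F\le W/3$ and $\mu_1\le6/r$.

*Step 2: the second iteration.* In the core, $R/w=-1+O(1/N)$, and we use (11) with parameters $(a,v_i)$. For the followers, $R/w=\beta\sqrt r/(\sqrt N-\beta)\in(0,1]$, and we use parameters $(a',0)$. Put $\theta=\alpha/a$.

By (12) and (14), the derivative of $r\mu(\alpha)$ on $[0,a']$ is at most $-\frac34W+Nw_F<0$. Also $\mu(\alpha)\le5(1-\theta)\mu_1$, while each core product is at least $(1-\theta)/2$. For large $N$, the core products thus stay at or above $\tau\mu(\alpha)$.

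Relative to their values at $\alpha=0$, the core products are at most $1-\theta^2$ and the follower product is at least $1-(\alpha/a')^3$. For $\alpha\le a'^3/a^2$, the ratio of the follower product to $\mu(\alpha)$ is therefore at least its initial value. So if $a'<a$, the arc stays in the neighbourhood up to that point. It leaves before $\alpha=a'$, where the follower product vanishes.

Hence $a'^3/a^2\le\alpha_1<a'$. As $a'\uparrow a$,

$$\mu_2\to0,\qquad\varphi_2\to\bar\varphi:=(1-\alpha_0)(1-a)>0.\tag{15}$$

*Step 3: the operator.* As $b\to0$ and $N\to\infty$, the core parts of the vectors (13) tend to those of Lemma 4.9. For small $b$ and large $N$, they are independent and $\mathcal Q$ is positive definite on their span. Their $x$-components then form a basis of $\mathbb R^4$. So the span is the graph of a matrix $A_0$, independent of $a'$, with

$$\sum d_iu_i(A_0u)_i>0\qquad(u\ne0).\tag{16}$$

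There is a unique linear map $B$ such that the graph of

$$\mathcal A(u,u_F)=(A_0u,\ u_F+Bu)$$

contains the four full vectors (13). It depends continuously on $a'$, including at $a'=a$. Put $q=s^*-\mathcal Ax^*$.

Every nonzero vector has a positive block product: in the core if $u\ne0$, and in a follower block otherwise. By compactness, the handicap $\kappa$ is finite and bounded uniformly in $a'$. By (16), $A_0$ is a $P$-matrix, so $A_0u>0$ for some $u>0$. Taking a large multiple of this $u$, and then $u_F$ large, gives a strictly feasible point.

It remains to check that (3) accepts $\delta=1$ in both iterations. For small $b$, both prescribed predictors have $p\ge-b^{-2}$. The follower block products of $V_1$ are negative, with sum at most $-N/(2b^2)$. Its positive core products sum to at most $2$, because $V_1^\oplus=(1+\tau)e-s^*$ in the core. Thus $1+4\kappa\ge N/(4b^2)$, and

$$c\ge\tfrac3{10}(1+4\kappa)\ge b^{-2}\qquad(N\ge14).$$

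The prescribed iterations are therefore those of Algorithm 1. Now fix $b$ and $N$.

*Step 4: the later iterations.* Constants here are independent of $k$ and of $a'$ near $a$. In the core, $s=A_0x+\hat q(\varphi)$ with $\hat q$ affine and independent of $a'$. We have $\hat q(0)=s^*\ge0$. The endpoint $\alpha=a$ of the second core arc has $x=0$ and $s>0$, so $\hat q(\bar\varphi)>0$. By (15), $\hat q(\varphi_k)\ge0$ for all $k\ge2$.

Hence $x_i(A_0x)_i\le x_is_i\le r\mu_k$. By (16), the core part of $x^k$ is $O(\sqrt{\mu_k})$. By Lemma 4.1(b), so is the core part of $\Delta x^k$.

Let $Z$ be the matrix block of $\rho^0$. In that block, for $k\ge2$,

$$s-x=F/256+\varphi_kZ+O(\sqrt{\mu_k}),\qquad\Delta s-\Delta x=-\delta_k\varphi_kZ+O(\sqrt{\mu_k}).$$

When $a'=a$, the endpoint of the second arc shows that $F/256+\bar\varphi Z$ is a positive multiple of $\operatorname{diag}(1,-1)$. Then $F/256+\varphi Z$ and $Z$ are traceless and linearly independent for every $\varphi\in[0,1]$, so they form a turning pair.

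For $a'$ near $a$, Lemmas 2.2 and 4.1(b) therefore give $\delta_k\varphi_k\le C\sqrt{\mu_k}$ for $k\ge2$. By Lemma 4.1(d), longest steps reduce $\mu_k$ at a uniform geometric rate. Summation gives $\varphi_k\ge\varphi_2-C\sqrt{\mu_2}$. By (15), this is at least $\bar\varphi/2$ when $a'<a$ is close enough to $a$. □

## 5. Concluding remarks

For monotone problems with short steps and a centred dominating start, the trace test keeps the residual in step with the gap when $\tau>\tau_*$, and can fail to do so when $\tau<\tau_*$. In the first case, the NT version attains $O(\sqrt r\log\varepsilon^{-1})$ iterations without an embedding or a step condition that links the residual to the gap. Theorems 4.8 and 4.10 each contradict [10, Theorem 4.15], even after the customary assumption of a dominating start is added.

Three cases are not settled here:

- the boundary value $\tau=\tau_*$;
- monotone problems with unrestricted longest steps;
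- problems of positive handicap with short steps and $\tau>\tau_*$.

Both counterexamples use a non-polyhedral block, and we have not estimated their size. They are worst-case constructions and say nothing about typical numerical behaviour.
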